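# Near-Tight Bounds on the Initial Phase of Deterministic Second-order Methods with Spectrally Inexact Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Second-order Conditional Gradient Sliding algorithm of Carderera and Pokutta minimizes a $\mu$-strongly convex, $L$-smooth function with $L_2$-Lipschitz Hessian over a polytope of diameter $D$. It uses exact gradients and Hessian estimates accurate to a spectral factor $1+\omega\|x-x^*\|^2$, and it converges quadratically after an initial phase. We determine, up to logarithmic factors, how short a deterministic algorithm can make this phase in high dimension. Let $\kappa=L/\mu$, $M=L_2D/\mu$ and $\eta=1+\omega D^2$. If $\kappa$ and $M$ exceed an absolute constant, every deterministic algorithm needs
$$\Omega\big(\min\{\sqrt\kappa,\ \eta M^{2/9}+\eta^{3/7}M^{2/7}\}\big)$$
oracle calls, on some instance over a cube, to get within a small constant fraction of $D$ from the minimizer. If the parameters are known and the assumptions on the function hold on all of $\mathbb R^n$, this many calls suffice, up to logarithmic factors, to enter the quadratic regime. Only calls to the objective's oracle are counted.

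## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal X}f(x),\tag{1.1}$$
where $\mathcal X\subset\mathbb R^n$ is a polytope of diameter at most $D$. Throughout, $f:\mathbb R^n\to\mathbb R$ satisfies $\mu I\preceq\nabla^2f\preceq LI$ and has an $L_2$-Lipschitz Hessian.

The *Second-order Conditional Gradient Sliding* (SOCGS) algorithm (Carderera and Pokutta, 2020) is intended for instances in which information about $f$ is expensive and linear optimization over $\mathcal X$ is cheap. Its Hessian estimates have a *relative* error, which may be large far from the minimizer $x^*$ and which vanishes like $\omega\|x-x^*\|^2$. Three dimensionless numbers describe this setting:
$$\kappa=L/\mu,\qquad M=L_2D/\mu,\qquad \eta=1+\omega D^2 .$$

In its final phase, SOCGS uses $O(\log\log1/\varepsilon)$ gradient and Hessian calls. That order cannot be improved even with exact Hessians (Arjevani et al., 2019). The room for improvement is in the initial phase, for which the SOCGS guarantee is $\kappa^2\eta^2(D/\delta)^4$ calls times logarithmic factors. Here $\delta$ is the pyramidal width of $\mathcal X$.

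There are two natural guesses for the best possible length of this phase when $\kappa$ is large. Known hard instances force $\eta+M^{2/7}$ calls, and a sum of this kind is the right answer for additive Hessian errors. On the other hand, an optimal second-order method takes about $M^{2/7}$ steps, and solving each by a preconditioned gradient method suggests $\eta M^{2/7}$ calls. We show that both guesses are wrong by polynomial factors.

### 1.1 Contributions and related work

Define
$$\Psi=\min\big\{\sqrt\kappa,\ \eta M^{2/9}+\eta^{3/7}M^{2/7}\big\},\qquad \Gamma=\log(2+\kappa+M+\eta).$$

For $\kappa$ and $M$ above an absolute constant, we prove that the initial phase of every deterministic algorithm takes $\Omega(\Psi)$ calls in the worst case (Theorem 3.4). The feasible region is a known cube of dimension $O(\Psi^2)$, and the minimizer is interior. The instance therefore satisfies all the assumptions of SOCGS, including strict complementarity.

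For $M\ge1$ and known parameters, we give a deterministic algorithm whose initial phase takes $O(\Psi\Gamma^4)$ calls, all at feasible points (Theorem 4.5). It does not need strict complementarity. It does use the assumptions on $f$ outside $\mathcal X$, which SOCGS does not, and we do not bound its number of linear minimization calls.

With exact Hessians, Arjevani et al. (2019) proved the lower bound $\min\{\sqrt\kappa,M^{2/7}\}$. The exponent $2/7$ is attained by Monteiro and Svaiter (2013), Kovalev and Gasnikov (2022) and Carmon et al. (2022). With an additive error $\|H-\nabla^2f\|\le\delta_H$, the complexity of convex minimization at unit initial distance is $(\delta_H/\varepsilon)^{1/2}+(L_2/\varepsilon)^{2/7}$ (Agafonov et al., 2024; Chen et al., 2026). The lower bound there takes the worse of a quadratic instance and a cubic instance. For relative errors that argument gives only $\min\{\sqrt\kappa,\eta+M^{2/7}\}$. Karimireddy et al. (2018) prove upper bounds with relative errors under a different regularity condition, multiplicative stability of the Hessian.

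The closest work technically is that of Zhang et al. (2026). With one exact Hessian every $m$ gradients, they obtain the complexity $m+m^{1/7}\varepsilon^{-2/7}$ up to logarithms. Our second term has the form of theirs with $m=\eta^3$, although our oracle returns a matrix at every call. We use their technique for bounding curvature from above by averaging the objective along a ray, adapted so that queries remain feasible.

Several other ingredients are borrowed. The hard instance builds on quadratic chains and resisting oracles (Nemirovski and Yudin, 1983; Nesterov, 2018), smoothed maxima with offsets (Agarwal and Hazan, 2018; Garg et al., 2021), and nonlinearities acting on blocks of a chain (Zhou, 2026; Zhang et al., 2026). The algorithm uses the contracting proximal scheme of Doikov and Nesterov (2020). It amortizes subproblem costs in the spirit of Kovalev and Gasnikov (2022), and regularizes recursively in the spirit of Allen-Zhu (2018).

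The exponent $2/9$ comes from two ideas that are, to our knowledge, new. The lower bound uses *friction* terms, which hide a long chain from a spectral approximation of the Hessian. The upper bound uses a *magnified copy of the objective* as a Bregman reference function. A loose precedent for the latter is the use of a surrogate loss as a reference function (Hendrikx et al., 2020).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|u\|_B^2=u^\top Bu$, and $\mathcal B(x,r)$ for a closed ball. The orthogonal projector onto a subspace $W$ is $\Pi_W$. The Bregman divergence of $g$ is $V_g(u,z)=g(u)-g(z)-\langle\nabla g(z),u-z\rangle$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants.

### 2.1 The oracle model

A matrix $H$ is an *$\alpha$-approximation* of $G$ if $H/\alpha\preceq G\preceq\alpha H$. An oracle call at $x$ returns $f(x)$, $\nabla f(x)$ and a positive definite matrix $H(x)$. The following is Assumption 2 of Carderera and Pokutta (2020).

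**Assumption 1 (Accuracy of the Hessian oracle).** For every $x$, the matrix $H(x)$ is a $(1+\omega\|x-x^*\|^2)$-approximation of $\nabla^2f(x)$.

In particular, $H(x)$ is an $\eta$-approximation on $\mathcal X$. An algorithm knows $\mathcal X,\mu,L,L_2,\omega$ and $D$, and chooses each query as a function of the earlier answers. All other computation is free. Function evaluations in a line search count as calls, and the output counts as a last query.

### 2.2 Preconditioned gradient steps

Let $g$ be convex and differentiable, and let $Y$ be compact and convex with normal cone $N_Y(x)$. The *residual* of $x\in Y$ is
$$\operatorname{res}(x)=\min_{v\in N_Y(x)}\|\nabla g(x)+v\|.$$
It can be computed from one gradient, and
$$\langle\nabla g(x),u-x\rangle\ge-\operatorname{res}(x)\|u-x\|\qquad(u\in Y).\tag{2.1}$$
If $g$ is $\nu$-strongly convex with minimizer $x^\circ$ over $Y$, then $\|x-x^\circ\|\le\operatorname{res}(x)/\nu$. If $g$ is $L'$-smooth, a projected gradient step $x^+$ with step size $1/L'$ satisfies the standard bounds
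$$\operatorname{res}(x^+)\le2L'\|x-x^\circ\|,\qquad g(x^+)-g(x^\circ)\le\tfrac{L'}2\|x-x^\circ\|^2.\tag{2.2}$$

**Theorem 2.1 (Accelerated gradient method; Auslender and Teboulle, 2006; Lan, 2020).** *Let $B\succ0$, and suppose $0\preceq\nabla^2\psi\preceq\chi B$ on a compact convex set $Z$, over which $z^\circ$ minimizes $\psi$. Starting from $z_0\in Z$, $k$ gradient evaluations in $Z$ yield a point of $Z$ with primal gap at most $2\chi\|z_0-z^\circ\|_B^2/k^2$.*

**Corollary 2.2.** *Let $\psi$ be convex and $L'$-smooth. Suppose its minimizer over $Y$ lies in a compact convex set $Z\subseteq Y$ on which $\beta I\preceq B\preceq\nabla^2\psi\preceq\chi B$, with $\beta>0$. Then a point with residual at most $\zeta$ over $Y$ can be found with*
$$O\big(\sqrt\chi\,\log(2+L'/\beta+L'\operatorname{diam}(Z)/\zeta)\big)$$
*gradient evaluations in $Y$.*

*Proof.* By strong convexity, $\lceil4\sqrt\chi\rceil$ steps halve the $B$-distance to the minimizer. After $j$ restarts, the Euclidean distance is at most $2^{-j}\sqrt{L'/\beta}\operatorname{diam}(Z)$. Finish with a projected gradient step on $Y$ and apply (2.2). ∎

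### 2.3 Projected Variable-Metric steps

A *Projected Variable-Metric* (PVM) step maps $x\in\mathcal X$ to
$$x^+=\operatorname*{argmin}_{u\in\mathcal X}\ \langle\nabla f(x),u-x\rangle+\tfrac12\|u-x\|_{H(x)}^2 .$$

**Theorem 2.3 (Carderera and Pokutta, 2020, Theorem 2.4).** *Under Assumption 1,*
$$\|x^+-x^*\|\le\sqrt{\frac{\eta^2L_2^2}{4\mu^2}+\frac{2L\eta\omega}{\mu}}\ \|x-x^*\|^2 .$$

## 3 A lower bound for the initial phase

An oracle of accuracy about $\ell$ can hide a quadratic chain of condition number $\ell^2$. The minimizer of such a chain decays after about $\ell$ nodes, so this gives a lower bound of only $\ell$.

To obtain a longer chain, we divide it into segments of $\ell$ nodes and attach a friction term to each segment. This term has curvature one while the segment is at rest, which keeps the unexplored part of the chain well conditioned. Its slope is bounded, so a sufficiently strong pull still moves the whole chain.

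### 3.1 The hard instance

Call positive integers $(T,m,\ell)$ *admissible* if either $m=\ell^2$, or $T=1$ and $2\le m\le\ell^2$. There will be $T$ chains, each with $m$ segments of $\ell$ nodes. Put
$$b=m\ell,\quad \gamma=m^3,\quad P=2m\sqrt\ell,\quad a=\frac{Tm^2}{\sqrt\ell},\quad R=a\sqrt{Tb}=T^{3/2}m^{5/2},\quad \mu_0=\frac1{26T^2m^2}.$$

Let $n=2(Tb)^2$. Split $\mathbb R^n$ into coordinate subspaces $C_{k,j}$ of dimension $2Tb$, for $k\le T$ and $j\le b$. A *frame* consists of subspaces $E_k\subseteq\bigoplus_jC_{k,j}$ and unit vectors $v_{k,j}\in E_k\cap C_{k,j}$ with $\|v_{k,j}\|_\infty\le(Tb)^{-1/2}$.

Fix a frame and a chain $k$. Let $\xi_j=\langle v_{k,j},x\rangle$ and $y=\Pi_{E_k}x-\sum_j\xi_jv_{k,j}$. The segments are $\mathcal I_s=\{(s-1)\ell+1,\dots,s\ell\}$. Define
$$q_k(x)=\ell^{-4}\Big(\sum_{j<b}(\xi_j-\xi_{j+1})^2+\|y\|^2\Big),$$
$$\varphi_k(x)=-P\xi_1+4\ell^6\Big(\sqrt{1+q_k(x)}-1\Big)+\sum_{s=1}^m\bigg(\sqrt{1+q_k(x)+\sum_{j\in\mathcal I_s}\xi_j^2}-1\bigg).\tag{3.1}$$
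The three terms are the pull, the links and the friction. Each is convex.

A smoothed maximum forces the chains to be explored one after another. Let $\zeta_1,\dots,\zeta_T$ be independent, with density proportional to $(1-t^2)^4$ on $[-1,1]$. Set $S(z)=\mathbb E\max_k(z_k+\zeta_k)$ and
$$F(x)=\gamma\,S\Big(\big(\varphi_k(x)/\gamma-7k\big)_{k=1}^T\Big)+\frac{\mu_0}2\|x\|^2.\tag{3.2}$$

**Lemma 3.1 (Regularity).** *For every frame, $F$ is $\mu_0$-strongly convex and $C\ell^2$-smooth, and its Hessian is $C$-Lipschitz.*

**Lemma 3.2 (Every node moves).** *The minimizer of $F$ over $\mathbb R^n$ is $x^*=\sum_{k,j}\xi^*_{k,j}v_{k,j}$, where $a\le\xi^*_{k,j}\le442a$ for all $k,j$.*

### 3.2 The resisting oracle

**Lemma 3.3 (One node per call).** *For every deterministic algorithm there are a frame and an oracle for $F$ with the following properties. Each of the first $\lceil Tb/6\rceil$ queries is at distance at least $R/\sqrt2$ from $x^*$. The returned matrix is a $9\ell$-approximation of the Hessian at these points, and is exact at all other points. If $m=1$, it is exact everywhere.*

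After rescaling, this instance has $\kappa=O((Tm\ell)^2)$ and $M=O(T^{7/2}m^{9/2})$, and it requires $\eta$ of order $\ell$. The choice $T=1$ gives $\eta M^{2/9}$ calls. The choice $m=\ell^2$ gives $\eta^{3/7}M^{2/7}$ calls. The details are in Appendix A.

**Theorem 3.4 (Lower bound).** *There are absolute constants $c,C>0$ such that the following holds whenever $\kappa,M\ge C$ and $\omega\ge0$. There is a cube $\mathcal X$ of diameter $D$ and dimension $O(\Psi^2)$ such that, for every deterministic algorithm, some instance of Problem (1.1) satisfies Assumption 1, has $x^*$ in the interior of $\mathcal X$, and has*
$$\|x-x^*\|\ge cD,\qquad f(x)-f(x^*)\ge c^2\mu D^2/2$$
*at each of the first $\lceil c\Psi\rceil$ queries $x$. The queries need not be feasible.*

## 4 An algorithm that matches the lower bound

Two effects make a Hessian estimate a poor preconditioner away from the point where it was computed.

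1. Curvature can increase. We control this by averaging the objective along a ray, following Zhang et al. (2026).
2. Curvature can disappear, as it does in the friction terms. We control this by putting a magnified copy of the objective into the Bregman reference function. The subproblems then have the curvature that the preconditioner predicts.

The same accelerated scheme is used at two levels. Fix the constant $Q=2^{21}$.

> **Algorithm 1: $\mathrm{CP}(g,\Phi,Z,T)$, contracting proximal steps**
>
> **Input:** convex $g$ and $1$-strongly convex $\Phi$, both differentiable; compact convex $Z$ with $0\in Z\subseteq\mathcal B(0,1)$; integer $T\ge2$.
>
> 1. Set $x_0=z_0=0$, $A_k=(1-1/T)^{-k}$ and $N=\min\{k:A_k\ge Q\}$.
> 2. For $k=0,\dots,N-1$:
>    - Let $c_k(z)=(1-1/T)x_k+z/T$ and $\psi_k(z)=A_{k+1}g(c_k(z))+V_\Phi(z,z_k)$.
>    - Find $z_{k+1}\in Z$ whose residual for $\psi_k$ over $Z$ is at most $1/(2N)$.
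>    - Set $x_{k+1}=c_k(z_{k+1})$.
> 3. Return $x_N$.

Note that $N=O(T)$ and $A_N\le2Q$. Let $z_k^\circ$ minimize $\psi_k$ over $Z$. Let $s_k$ be the least $s\in\{1,2,4,\dots\}$ with $\|z_k^\circ-z_k\|\le s/\sqrt T$, so that $s_k\le4\sqrt T$.

**Lemma 4.1.** *Suppose $u\in Z$ satisfies $g(u)\le\min_Zg+1/(2Q)$ and $g(0)-g(u)+V_\Phi(u,0)\le2$. Then*
$$g(x_N)\le g(u)+3/Q,\qquad g(c_k(z_k^\circ))\le g(u)+3\quad(k<N),\qquad \sum_{k<N}s_k=O(T).$$

### 4.1 Regularized subproblems

A *regularized objective* is a function $g=f+\frac\lambda2\|\cdot-w\|^2+\text{const}$ with $\lambda\ge0$. Its *modulus* is $\nu=\mu+\lambda$. It is $\nu$-strongly convex and $\kappa\nu$-smooth, and $H+\lambda I$ is an $\eta$-approximation of its Hessian on $\mathcal X$.

Let $Y\subseteq\mathcal X$ be compact and convex, and let $x^\circ$ minimize $g$ over $Y$. For a radius $r$, write
$$K=L_2r/\nu,\qquad\Gamma_K=\log(2+\kappa+\eta+K).$$

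> **Algorithm 2: $\mathrm{Reduce}(g,Y,x_0,r)$**
>
> 1. Replace $g$ by $g(x_0+r\,\cdot)/(\nu r^2)$ and $Y$ by $(Y-x_0)/r$.
> 2. Set $T=1+\lceil K^{2/9}\rceil$ and $p=\lceil\log_8K\rceil$. For $0\le i\le p$, set $t_i=1-2^{-i}/Q$ and $w_i=8^{-i}/\sum_{j=0}^p8^{-j}$.
> 3. Define $\bar g(x)=\sum_iw_ig(t_ix)$ and $\Phi(z)=\frac12\|z\|^2+T^2g(z/T^2)$.
> 4. Return $\big(\sum_iw_it_i\big)\,\mathrm{CP}(\bar g,\Phi,Y\cap\mathcal B(0,1),T)$, in the original coordinates.

The subproblems of CP are solved here by Corollary 2.2, with a preconditioner obtained from the oracle at $z_k/T^2$ (Appendix B.2).

**Lemma 4.2.** *If $x_0\in Y$, $\operatorname{res}(x_0)\le\nu r$ and $K\ge1$, then Reduce returns $v\in Y$ with $\|v-x^\circ\|\le r/512$. It makes $O(\Gamma_K^2(\eta K^{2/9}+K^{1/3}))$ calls, all in $Y$.*

Reduce needs a small residual as input, but it guarantees only a small distance. A recursive call with stronger regularization converts a small distance into a small residual. Write $g_v=g+\frac{7\nu}2\|\cdot-v\|^2$.

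> **Algorithm 3: $\mathrm{Halve}(g,Y,y,r)$**
>
> 1. If $K\le1$, apply Corollary 2.2 with $Z=Y\cap\mathcal B(y,r)$, $B=(H(y)+\lambda I)/(2\eta)$, $\chi=4\eta^2$ and $\zeta=\nu r/2$, and return the result.
> 2. $x_0\leftarrow\mathrm{Halve}(g_y,Y,y,r)$.
> 3. $v\leftarrow\mathrm{Reduce}(g,Y,x_0,16r)$.
> 4. Return $\mathrm{Halve}(g_v,Y,v,r/32)$.

**Lemma 4.3.** *If $y\in Y$ and $\|y-x^\circ\|\le r$, then Halve returns $x\in Y$ with $\operatorname{res}(x)\le\nu r/2$, and hence $\|x-x^\circ\|\le r/2$. It makes $O(\Gamma_K^2(\eta+\eta K^{2/9}+K^{1/3}))$ calls, all in $Y$.*

### 4.2 Global convergence

The term $K^{1/3}$ dominates when $K>\eta^9$. An outer run of Algorithm 1 with the Euclidean reference function reduces Problem (1.1) to subproblems for which $K=O(\eta^9)$ on average.

**Theorem 4.4 (Halving the primal gap).** *Let $M\ge1$, and suppose $H$ is an $\eta$-approximation of $\nabla^2f$ on $\mathcal X$. Given $x\in\mathcal X$ and a bound $\Delta>0$ on its primal gap, a feasible point with gap at most $\Delta/2$ can be found deterministically with $O(\Gamma^3(\eta M^{2/9}+\eta^{3/7}M^{2/7}))$ calls, all in $\mathcal X$.*

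### 4.3 Local convergence

Let $\rho=D/(2\eta(M+\sqrt{2\kappa}))$. Since $\omega D^2\le\eta$, Theorem 2.3 gives $\|x^+-x^*\|\le\|x-x^*\|^2/(2\rho)$. Thus $k$ PVM steps started in $\mathcal X\cap\mathcal B(x^*,\rho)$ end within distance $2\rho\cdot2^{-2^k}$ of $x^*$.

### 4.4 Complexity analysis

**Theorem 4.5 (Upper bound).** *Let $M\ge1$. In the model of Section 2.1 and under Assumption 1, a deterministic algorithm finds an $\varepsilon$-optimal solution of Problem (1.1) with*
$$O\big(\Psi\,\Gamma^4+\log\log(4+\mu D^2/\varepsilon)\big)$$
*oracle calls, all in $\mathcal X$. It reaches the region of quadratic convergence $\mathcal B(x^*,\rho)$ within $O(\Psi\Gamma^4)$ calls.*

*Proof.* One projected gradient step gives a gap of at most $LD^2/2$. After $O(\Gamma)$ applications of Theorem 4.4 the gap is at most $\mu\rho^2/2$, so the iterate lies in $\mathcal B(x^*,\rho)$. If $\Psi=\sqrt\kappa$, use Corollary 2.2 instead, with $B=\mu I$, $\chi=\kappa$ and $\zeta=\mu\rho$. This costs $O(\sqrt\kappa\,\Gamma)$ calls.

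Next take enough PVM steps to guarantee distance at most $\sqrt{2\varepsilon/L}$. By Section 4.3, $O(\Gamma+\log\log(4+\mu D^2/\varepsilon))$ steps suffice. One projected gradient step then gives gap at most $\varepsilon$, by (2.2). ∎

| Result | Initial phase | Final phase |
|---|---|---|
| SOCGS guarantee | $\tilde O(\kappa^2\eta^2(D/\delta)^4)$ | $O(\log\log1/\varepsilon)$ |
| Known hard instances (unconstrained) | $\Omega(\min\{\sqrt\kappa,\eta+M^{2/7}\})$ | $\Omega(\log\log1/\varepsilon)$ |
| Theorem 3.4 | $\Omega(\Psi)$ | not addressed |
| Theorem 4.5 | $O(\Psi\Gamma^4)$ | $O(\log\log1/\varepsilon)$ |

*Table 1: Gradient and Hessian calls of deterministic algorithms, for $\kappa$ and $M$ above an absolute constant.*

**Remark 4.6 (Size of the improvement).** Take $\eta=M^{2/7}$ and $\kappa$ large. The two guesses in Section 1 are then $M^{18/63}$ and $M^{36/63}$. The true order is $M^{32/63}$, up to logarithms.

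**Remark 4.7 (Uniform accuracy).** Theorem 4.4 uses only that $H$ is an $\eta$-approximation on $\mathcal X$. The oracle built for Theorem 3.4 is an $\eta$-approximation everywhere. Both bounds on the cost of reaching distance $cD$ therefore also hold for preconditioners of fixed spectral quality $\eta$.

## Conclusion

For deterministic algorithms in high dimension, the initial phase under the Hessian oracle of SOCGS has complexity $\min\{\sqrt\kappa,\eta M^{2/9}+\eta^{3/7}M^{2/7}\}$, up to logarithmic factors and for $\kappa,M$ above a constant. The cost of a relative Hessian error is thus multiplied by a power of $M$, whereas an additive error contributes a separate term. The power changes at $M=\eta^9$.

We have not removed the logarithmic gap or treated randomized algorithms. It also remains open whether the upper bound holds when $f$ is defined only on $\mathcal X$, and how few linear minimization calls are compatible with it.

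## References

- A. Agafonov, D. Kamzolov, A. Gasnikov, A. Kavis, K. Antonakopoulos, V. Cevher, M. Takáč. Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. *ICLR*, 2024.
- N. Agarwal, E. Hazan. Lower bounds for higher-order convex optimization. *COLT*, 2018.
- Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.
- Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 2019.
- A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 2006.
- A. Carderera, S. Pokutta. Second-order Conditional Gradient Sliding. arXiv:2002.08907, 2020.
- Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.
- L. Chen, C. Liu, L. Luo, J. C. S. Lui, J. Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.
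- N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.
- A. Garg, R. Kothari, P. Netrapalli, S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. *NeurIPS*, 2021.
- H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.
- S. P. Karimireddy, S. U. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
- D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS*, 2022.
- G. Lan. *First-order and Stochastic Optimization Methods for Machine Learning*. Springer, 2020.
- R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
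- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- X. Zhang, L. Chen, C. Liu, J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.
- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

# Supplementary material

**Outline.**

- Appendix A proves the properties of the hard instance, constructs the resisting oracle and derives Theorem 3.4.
- Appendix B analyzes Algorithms 1–3 and proves Theorem 4.4.

## A The lower bound

### A.1 Regularity

The function $S$ is convex, nondecreasing in each argument and of class $C^3$. Since each $\zeta_k$ has mean zero and $|\zeta_k|\le1$,
$$\max_kz_k\le S(z)\le\max_kz_k+1.\tag{A.1}$$
For $T=1$ we have $S(z)=z$.

**Lemma A.1.** *The first three derivatives of $S$ have operator norm at most $C$, independently of $T$.*

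*Proof.* Let $\pi$ be the density of $\zeta_1$, and let $\pi_T$ be the product density. The gradient of the maximum has norm one almost everywhere, and $\nabla S$ is its convolution with $\pi_T$. It therefore suffices to bound the $L^1$ norms of $\partial_u\pi_T$ and $\partial_u^2\pi_T$ for unit vectors $u$.

The variables $\alpha_k=\pi'(\zeta_k)/\pi(\zeta_k)$ and $\beta_k=\pi''(\zeta_k)/\pi(\zeta_k)$ have mean zero and finite variance. At the point $(\zeta_1,\dots,\zeta_T)$,
$$\frac{\partial_u\pi_T}{\pi_T}=\sum_ku_k\alpha_k,\qquad\frac{\partial_u^2\pi_T}{\pi_T}=\sum_ku_k^2\beta_k+\sum_{k\ne k'}u_ku_{k'}\alpha_k\alpha_{k'} .$$
By independence, the three sums have second moments at most $\mathbb E\alpha_1^2$, $\mathbb E\beta_1^2$ and $2(\mathbb E\alpha_1^2)^2$. This bounds the directional derivatives of $S$, and polarization bounds the operator norms. ∎

*Proof of Lemma 3.1.* The first term of (3.2) is a nondecreasing convex function of convex functions. Hence $F$ is $\mu_0$-strongly convex.

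The function $w\mapsto\sqrt{1+\|w\|^2}$ has its first three derivatives bounded independently of the dimension. So for a positive semidefinite quadratic form $h$ and $i\le3$, the $i$-th derivative of $\sqrt{1+h}$ along $u$ is at most $Ch(u)^{i/2}$ in absolute value. For the forms in (3.1), the inequality $m\le\ell^2$ gives
$$q_k(u)\le4\ell^{-4}\|\Pi_{E_k}u\|^2,\qquad\sum_{s=1}^m\Big(q_k(u)+\sum_{j\in\mathcal I_s}\langle v_{k,j},u\rangle^2\Big)\le5\|\Pi_{E_k}u\|^2 .$$
The link term therefore has $i$-th derivative $O(\ell^{6-2i})$. The friction term has first derivative $O(\sqrt m)$, and second and third derivatives $O(1)$. Since also $P\le2\ell^{5/2}$,
$$|\nabla^i\varphi_k(x)[u,\dots,u]|\le C\ell^{6-2i}\|\Pi_{E_k}u\|^i\qquad(i=1,2,3).$$
This proves the lemma for $T=1$.

If $T>1$, then $\gamma=\ell^6$. The $E_k$ are mutually orthogonal, so the map $x\mapsto(\varphi_k(x)/\gamma)_k$ has $i$-th derivative of norm $O(\ell^{-2i})$. By Lemma A.1 and the chain rule, the first term of (3.2) has $i$-th derivative $O(\ell^{6-2i})$. Take $i=2$ and $i=3$. ∎

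### A.2 Location of the minimizer

For a point $x$, let $\underline\xi_k$ and $\overline\xi_k$ be the least and the greatest of the numbers $\langle v_{k,j},x\rangle$, $j\le b$. We will use the identities $Pa=2T\gamma$ and $\mu_0R^2=T\gamma/26$.

**Lemma A.2.** *For every $x$,*
$$\varphi_k(x)\ge-P(2\underline\xi_k-\overline\xi_k)-4\gamma\ge-P\underline\xi_k-4\gamma.\tag{A.2}$$
*If $\Pi_{E_k}x=ta\sum_jv_{k,j}$ with $t\ge0$, then $\varphi_k(x)\le-tT\gamma$.*

*Proof.* By Cauchy–Schwarz, $\overline\xi_k-\underline\xi_k\le\sqrt b\,\ell^2\sqrt{q_k}$. Hence $P(\overline\xi_k-\underline\xi_k)\le2m^{3/2}\ell^3\sqrt{q_k}$. With $\sigma=m^{3/2}/\ell^3\le1$, Cauchy–Schwarz also gives
$$\sqrt{1+q_k}\ge\sqrt{1-\sigma^2}+\sigma\sqrt{q_k}\ge1-\sigma^2+\sigma\sqrt{q_k}.$$
The link term is therefore at least $2P(\overline\xi_k-\underline\xi_k)-4\gamma$. The pull is at least $-P\overline\xi_k$, and the friction is nonnegative. This proves (A.2).

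In the second statement $q_k(x)=0$, and the friction is at most $m\sqrt\ell\,ta=Pta/2$. Thus $\varphi_k(x)\le-Pta/2=-tT\gamma$. ∎

*Proof of Lemma 3.2.* Projecting onto the span of the $v_{k,j}$ preserves all the coordinates $\xi_j$, and it increases neither the $q_k$ nor the norm. Hence $x^*$ lies in this span.

Compare $x^*$ with the point $26a\sum_{k,j}v_{k,j}$. Lemma A.2 and (A.1) give $F(x^*)\le-26T\gamma+13T\gamma=-13T\gamma$. Write $\|x^*\|=\vartheta R$. For every $k$, (A.1) and (A.2) at $x^*$ give
$$-13T\gamma\ge F(x^*)\ge-P(2\underline\xi_k-\overline\xi_k)-11T\gamma+\vartheta^2T\gamma/52 .$$
Equivalently, $2\underline\xi_k-\overline\xi_k\ge a(1+\vartheta^2/104)$. It follows that
$$\underline\xi_k\ge a(1+\vartheta^2/104),\qquad\overline\xi_k\le2\underline\xi_k.\tag{A.3}$$

Some chain $k_0$ has $\underline\xi_{k_0}\le\|x^*\|/\sqrt{Tb}=\vartheta a$. With (A.3) this forces $\vartheta\le104$. By (A.2), the $k_0$-th argument of $S$ at $x^*$ is at least $-208T-4-7T\ge-219T$.

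Now replace the component of $x^*$ in any one chain $k$ by $221a\sum_jv_{k,j}$. The new $k$-th argument of $S$ is at most $-221T$, which is at least $2$ below the old $k_0$-th argument. Since the noise variables lie in $[-1,1]$, the replacement does not increase $S$. By optimality of $x^*$, it cannot decrease the norm. Therefore $\underline\xi_k\le221a$, and (A.3) completes the proof. ∎

### A.3 The resisting oracle

*Proof of Lemma 3.3.* We may assume that no query is repeated. Let $J=\max\{1,\lfloor m/2\rfloor\ell\}$. We answer $\lceil T/2\rceil$ rounds of $J$ queries each. The total number of queries lies between $Tb/6$ and $Tb$.

**Choice of the frame.** At any time, $C_{k,j}$ contains a unit vector that is orthogonal to all queries so far and has sup norm at most $(Tb)^{-1/2}$. To see this, intersect $[-1,1]^{2Tb}$ with the at most $Tb$ orthogonality constraints. A vertex of the intersection has at least $Tb$ entries equal to $\pm1$, and we normalize it. Every $v_{k,j}$ is chosen in this way.

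On receiving the first query of round $k$, let $E_k$ consist of all vectors in $\bigoplus_jC_{k,j}$ orthogonal to the queries so far, including the current one. On receiving the $j$-th query of the round, choose $v_{k,j}$. It lies in $E_k$. At the end of the round, choose the remaining vectors of chain $k$. After the last round, choose the remaining subspaces and vectors by the same rules.

Let $x$ be the $j$-th query of round $k$. In the completed frame,
$$x\perp v_{k,i}\quad(i\ge j),\qquad x\perp E_{k'}\quad(k'>k).\tag{A.4}$$
Thus $x$ is orthogonal to at least $(T-k)b+b/2\ge Tb/2$ frame vectors. Lemma 3.2 gives $\|x-x^*\|^2\ge Tba^2/2=R^2/2$.

Call a quantity *determined* if it is the same for all completions of the current choices that satisfy (A.4). It remains to give a valid answer at $x$ that is determined.

**Later chains do not contribute.** For $k'>k$, the $k'$-th argument of $S$ is $-7k'\le-7k-7$. Since $\underline\xi_k\le0$, the $k$-th argument is at least $-7k-4$ by (A.2). The difference exceeds $2$. Hence, in a neighborhood of $x$, the later chains can be deleted from the maximum that defines $S$.

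The earlier chains are completely chosen. If $m=1$, then $b=1$, so chain $k$ is complete as well and we return the exact value, gradient and Hessian. Assume from now on that $m\ge2$.

**The current chain.** Write $v_i=v_{k,i}$. The vector $y=\Pi_{E_k}x-\sum_{i<j}\xi_iv_i$ is determined, and so is the subspace
$$W=E_k\cap\{v_1,\dots,v_{j-1},y\}^\perp .$$
In any completion, $W=\operatorname{span}(v_j,\dots,v_b)\oplus W_0$, where $W_0=E_k\cap\{v_1,\dots,v_b,y\}^\perp$. For a direction $u$, put $u_i=\langle v_i,u\rangle$.

Each quadratic form under a square root in (3.1) splits as $h'+h''$, with both parts positive semidefinite:

- The form $h'(u)$ collects the terms $(u_i-u_{i+1})^2$ and $u_i^2$ with $i<j$, and the squared component of $u$ along $y$ if $y\neq0$. It is determined.
- The form $h''(u)$ collects the terms with $i\ge j$ and $\|\Pi_{W_0}u\|^2$. It vanishes at $x$ together with its gradient.

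At $x$, the function $\sqrt{1+h'+h''}$ has the same value and gradient as the convex function $\sqrt{1+h'}$. Its second derivative along $u$ is larger by $h''(u)/\sqrt{1+h'(x)}$.

Consequently $\varphi_k(x)$ and $\nabla\varphi_k(x)$ are determined. Moreover, $\nabla^2\varphi_k(x)$ is a determined positive semidefinite matrix plus a matrix $U$ given by
$$u^\top Uu=\alpha\Big(\sum_{i=j}^{b-1}(u_i-u_{i+1})^2+\|\Pi_{W_0}u\|^2\Big)+\sum_{s=1}^m\beta_s\sum_{i\in\mathcal I_s,\ i\ge j}u_i^2 .$$
Here, with $t=\sqrt{1+q_k(x)}$,
$$\beta_s=\Big(t^2+\sum_{i\in\mathcal I_s}\xi_i^2\Big)^{-1/2}\le\frac1t,\qquad\alpha=\ell^{-4}\Big(\frac{4\ell^6}t+\sum_s\beta_s\Big)\in\Big[\frac{4\ell^2}t,\frac{5\ell^2}t\Big].$$

**Friction makes $U$ well conditioned on $W$.** The formula for $U$ gives $U\preceq(4\alpha+1/t)\Pi_W\preceq(21\ell^2/t)\Pi_W$.

For a lower bound, let $\mathcal I_{s_0}$ be the segment containing $j$. Then $s_0\le\lfloor m/2\rfloor<m$, and $\beta_s=1/t$ for all $s>s_0$ by (A.4). For $i\in\mathcal I_{s_0}$ with $i\ge j$,
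$$u_i^2\le2u_{i+\ell}^2+2\ell\sum_{i'=i}^{i+\ell-1}(u_{i'}-u_{i'+1})^2 .$$
Summing over these at most $\ell$ indices gives
$$\|\Pi_Wu\|^2\le3\sum_{i>s_0\ell}u_i^2+2\ell^2\sum_{i=j}^{b-1}(u_i-u_{i+1})^2+\|\Pi_{W_0}u\|^2\le3t\,u^\top Uu .$$
Hence the determined matrix $\tilde U=(3\ell/t)\Pi_W$ satisfies $\tilde U/(9\ell)\preceq U\preceq7\ell\,\tilde U$.

**The answer.** By the chain rule, $F(x)$ and $\nabla F(x)$ are determined. Also $\nabla^2F(x)=G+wU$, where $G\succ0$ and $w=\partial_kS\ge0$ are determined. We return $G+w\tilde U$, which is a $9\ell$-approximation for every completion. Once the frame is complete, we define the oracle to be exact at all other points. ∎

### A.4 Choice of the parameters

*Proof of Theorem 3.4.* The $v_{k,j}$ have disjoint supports. By Lemma 3.2, the minimizer of $F$ is interior to the cube $\|x\|_\infty\le443a/\sqrt{Tb}$. This cube does not depend on the frame, and its diameter is $886\sqrt2R$.

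Put $\varrho=886\sqrt2R/D$ and
$$f(x)=\frac{\mu}{\mu_0\varrho^2}F(\varrho x).$$
Rescale the cube and the oracle accordingly, so that the cube has diameter $D$. By Lemma 3.1, $f$ is $\mu$-strongly convex and $C\mu(Tm\ell)^2$-smooth, and its Hessian is $C\mu T^{7/2}m^{9/2}/D$-Lipschitz.

By Lemma 3.3, the first $\lceil Tm\ell/6\rceil$ queries have $\|x-x^*\|\ge D/1772$. At these points $1+\omega\|x-x^*\|^2\ge\eta/1772^2$, and at all other points the oracle is exact. So there is an absolute constant $c_0>0$ such that the instance meets every assumption provided that
$$Tm\ell\le c_0\sqrt\kappa,\qquad T^{7/2}m^{9/2}\le c_0M,\qquad\text{and either }\ell\le c_0\eta\text{ or }m=1.\tag{A.5}$$

Assume $c_0\sqrt\kappa\ge4$ and $c_0M\ge2^{9/2}$. First choose the parameters without regard to $\kappa$.

- If $c_0\eta<2$, take $m=\ell=1$ and $T=\lfloor(c_0M)^{2/7}\rfloor$.
- If $\ell:=\lfloor c_0\eta\rfloor\ge2$ and $c_0M\le\ell^9$, take $T=1$ and $m=\lfloor(c_0M)^{2/9}\rfloor$.
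- If $\ell:=\lfloor c_0\eta\rfloor\ge2$ and $c_0M>\ell^9$, take $m=\ell^2$ and $T=\lfloor(c_0M/\ell^9)^{2/7}\rfloor$.

Each triple is admissible and satisfies the last two conditions of (A.5). The ratio of $\eta^{3/7}M^{2/7}$ to $\eta M^{2/9}$ is $(M/\eta^9)^{4/63}$. In all three cases, therefore, $Tm\ell=\Theta(\eta M^{2/9}+\eta^{3/7}M^{2/7})$.

If the first condition of (A.5) fails, decrease the parameters one unit at a time: first $T$ down to $1$, then $m$ down to $2$, then $\ell$ down to $2$. Stop as soon as the condition holds, which happens at the latest when $Tm\ell\le4$. Each step preserves admissibility and the other two conditions, and at most halves $Tm\ell$.

The final triple satisfies (A.5) and has $Tm\ell=\Theta(\Psi)$, so $n=O(\Psi^2)$. The bound on the primal gap follows from strong convexity. ∎

## B The upper bound

### B.1 Contracting proximal steps

The potential argument below is that of Doikov and Nesterov (2020).

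*Proof of Lemma 4.1.* Let $\mathcal E_k=A_k(g(x_k)-g(u))+V_\Phi(u,z_k)$, so that $\mathcal E_0\le2$. The function $\psi_k-\Phi$ is convex, and $\operatorname{diam}Z\le2$. Hence (2.1) gives
$$\psi_k(u)\ge\psi_k(z_{k+1})+V_\Phi(u,z_{k+1})-1/N .$$
Convexity of $g$ gives $\psi_k(u)\le A_kg(x_k)+(A_{k+1}-A_k)g(u)+V_\Phi(u,z_k)$. Together these yield
$$\mathcal E_{k+1}+\tfrac12\|z_{k+1}-z_k\|^2\le\mathcal E_k+1/N.\tag{B.1}$$
Thus $\mathcal E_k\le3$ for all $k\le N$, which proves the first claim. The same computation with $z_k^\circ$ in place of $z_{k+1}$ gives $A_{k+1}(g(c_k(z_k^\circ))-g(u))\le\mathcal E_k$. This proves the second claim, and it uses only the iterations before $k$.

Finally, $\mathcal E_N\ge-A_N/(2Q)\ge-1$, so summing (B.1) gives $\sum_k\|z_{k+1}-z_k\|^2\le8$. Since $\psi_k$ is $1$-strongly convex, $\|z_k^\circ-z_{k+1}\|\le1/(2N)$. Therefore
$$\sum_ks_k\le N+2\sqrt T\sum_k\|z_k^\circ-z_k\|\le N+2\sqrt T\big(\sqrt{8N}+\tfrac12\big)=O(T).\qquad∎$$

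### B.2 The procedure Reduce

The next lemma is a constrained version of an estimate in the proof of Lemma 4.6 of Zhang et al. (2026).

**Lemma B.1.** *Let $g$ be convex on $\mathbb R^n$ with $K$-Lipschitz Hessian, and let $x^\circ$ minimize $g$ over a convex set $Y$. Suppose $y,z\in Y$ have primal gaps at most $e>0$. If $x=\beta y+(1-\beta)z$ with $0<\beta\le1$, then*
$$\nabla^2g(x)\preceq\beta^{-1}\nabla^2g(y)+3(K^2e/\beta^4)^{1/3}I .$$

*Proof.* The function $h=V_g(\cdot,x^\circ)$ is nonnegative on $\mathbb R^n$ and has the same Hessian as $g$. On $Y$ it is at most the primal gap. By convexity, $h(x\pm u)\le\beta h(y\pm u/\beta)+(1-\beta)h(z)$. Add these two inequalities and apply Taylor's formula at $x$ and at $y$:
$$u^\top\nabla^2g(x)u-\frac K3\|u\|^3\le2e+\frac{u^\top\nabla^2g(y)u}\beta+\frac{K\|u\|^3}{3\beta^2}.$$
Take $\|u\|=(e\beta^2/K)^{1/3}$ and divide by $\|u\|^2$. ∎

*Proof of Lemma 4.2.* We work in the coordinates of step 1. There $g$ is $1$-strongly convex and $\kappa$-smooth, its Hessian is $K$-Lipschitz, and $\operatorname{res}(0)\le1$. Also $K\le T^{9/2}$. From (2.1) and strong convexity,
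$$\|x^\circ\|\le1,\qquad g(0)-g(x^\circ)\le\tfrac12,\qquad V_g(x^\circ,0)\le1 .$$
Let $Z=Y\cap\mathcal B(0,1)$. This set is convex and contains $0$ and $x^\circ$. Every point queried below lies in $Z$.

**Accuracy.** On $Z$ we have $\bar g\ge g(x^\circ)$. Convexity gives $\bar g(x^\circ)\le g(x^\circ)+1/(2Q)$. Convexity of $V_g(\cdot,0)$ gives
$$V_\Phi(x^\circ,0)=\tfrac12\|x^\circ\|^2+T^2V_g(x^\circ/T^2,0)\le\tfrac12+V_g(x^\circ,0)\le\tfrac32 .$$
Hence Lemma 4.1 applies to $\bar g$ with $u=x^\circ$. By Jensen's inequality, the output $v$ has $g(v)\le\bar g(x_N)\le g(x^\circ)+4/Q$. Thus $\|v-x^\circ\|\le\sqrt{8/Q}=1/512$.

**Curvature of $\bar g$.** Fix $k$ and let $x=c_k(z_k^\circ)$. By Lemma 4.1, $\bar g(x)-g(x^\circ)\le4$. So for $i<p$, the point $t_{i+1}x$ has gap at most $4/w_{i+1}\le37\cdot8^i$.

Apply Lemma B.1 with $y=0$, $z=t_{i+1}x$ and $\beta=1-t_i/t_{i+1}\ge2^{-i-1}/Q$. This gives
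$$\nabla^2g(t_ix)\preceq C\big(2^i\nabla^2g(0)+2^{7i/3}K^{2/3}I\big)\qquad(i<p).$$
For the last index, $\nabla^2g(t_px)\preceq\nabla^2g(0)+KI$ and $w_pK\le1$. Since $w_i\le8^{-i}$, summing over $i$ gives
$$\nabla^2\bar g(c_k(z_k^\circ))\preceq C\big(\nabla^2g(0)+T^3I\big).\tag{B.2}$$

**Conditioning of the subproblem.** Let $G=\nabla^2g(z_k/T^2)$, and let $\hat H$ be the $\eta$-approximation of $G$ obtained from one oracle call. For $s\ge1$, define
$$Z_s=Z\cap\mathcal B(z_k,s/\sqrt T),\qquad B_s=\frac1{2s}\Big(I+\frac{\hat H}{\eta T^2}\Big).$$
For $z\in Z_s$ we have $\|\nabla^2g(z/T^2)-G\|\le KsT^{-5/2}\le sT^2$. Recall that $\nabla^2\Phi(z)=I+T^{-2}\nabla^2g(z/T^2)$ and $\nabla^2g\succeq0$. It follows that
$$\nabla^2\Phi(z)\succeq I+\frac{G/T^2-sI}{2s}\succeq B_s,\qquad\nabla^2\Phi(z)\preceq(1+s)I+G/T^2.\tag{B.3}$$

Now take $s=s_k$, so that $z_k^\circ\in Z_s$. For $z\in Z_s$, the point $c_k(z)$ is within $2sT^{-3/2}$ of $c_k(z_k^\circ)$. The Hessian of $\bar g$ is $K$-Lipschitz, and $\nabla^2g(0)\preceq G+(K/T^2)I$. So (B.2) gives $\nabla^2\bar g(c_k(z))\preceq C(G+sT^3I)$.

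This Hessian enters $\nabla^2\psi_k$ with the factor $A_{k+1}/T^2\le2Q/T^2$. Combining with (B.3), we obtain on $Z_s$
$$B_s\preceq\nabla^2\psi_k\preceq C(G/T^2+sT\,I)\preceq C's^2(\eta^2+T)B_s.\tag{B.4}$$

**Cost.** For $s=1,2,4,\dots$, run the method of Corollary 2.2 on $Z_s\subseteq Z$ with the parameters in (B.4) and tolerance $1/(2N)$. After each attempt, test the residual over $Z$, and stop when it meets the tolerance. The test passes no later than $s=s_k$.

The function $\psi_k$ is $O(\kappa)$-smooth, and $B_s\succeq I/(8\sqrt T)$ for $s\le s_k$. An attempt therefore uses $O(s(\eta+\sqrt T)\Gamma_K)$ gradients of $\psi_k$. Each gradient costs $O(p+1)=O(\Gamma_K)$ oracle calls. By Lemma 4.1, the total is
$$O\Big(\Gamma_K^2(\eta+\sqrt T)\sum_ks_k\Big)=O\big(\Gamma_K^2(\eta T+T^{3/2})\big)=O\big(\Gamma_K^2(\eta K^{2/9}+K^{1/3})\big).\qquad∎$$

### B.3 The procedure Halve

*Proof of Lemma 4.3.* Suppose first that $K\le1$. On $\mathcal B(y,r)$, the Hessian of $g$ differs from $\nabla^2g(y)$ by at most $\nu$ in norm, and both matrices are at least $\nu I$. They are therefore within a factor $2$ of each other. Hence
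$$\frac{\nu}{2\eta^2}I\preceq B\preceq\nabla^2g\preceq4\eta^2B$$
on this ball. Corollary 2.2 gives the claim with $O(\eta\Gamma_K)$ calls.

Now let $K>1$, and argue by induction on the depth of the recursion. Consider a call $\mathrm{Halve}(g_v,Y,v,d)$ with $v\in Y$ and $\|v-x^\circ\|\le d$. The function $g_v$ is a regularized objective of modulus $8\nu$. Its minimizer $x_v$ satisfies $g_v(x_v)\le g_v(x^\circ)$ and $g(x_v)\ge g(x^\circ)$. Hence $\|x_v-v\|\le\|x^\circ-v\|\le d$, and the call meets the hypothesis of the lemma.

Its output $x$ has residual at most $4\nu d$ for $g_v$, and $\|x-v\|\le3d/2$. The residual of $x$ for $g$ is then at most
$$4\nu d+7\nu\cdot\tfrac32d\le16\nu d .$$
So step 2 gives $\operatorname{res}(x_0)\le16\nu r$. By Lemma 4.2, step 3 gives $\|v-x^\circ\|\le r/32$. Step 4 then gives a residual of at most $\nu r/2$.

The worst-case number of calls $\mathcal N(K)$ satisfies
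$$\mathcal N(K)\le\mathcal N(K/8)+\mathcal N(K/256)+C\Gamma_K^2(\eta K^{2/9}+K^{1/3}).$$
For $\theta\in\{2/9,1/3\}$ we have $8^{-\theta}+256^{-\theta}<0.93$. The recursion ends at values $K\in(1/256,1]$, where the cost is $O(\Gamma_K\eta K^{2/9})$. Induction gives $\mathcal N(K)=O(\Gamma_K^2(\eta K^{2/9}+K^{1/3}))$ for all $K>1/256$. ∎

### B.4 Global convergence

*Proof of Theorem 4.4.* Put
$$r=\min\{D,\sqrt{2\Delta/\mu}\},\qquad T=1+\lceil(M/\eta^9)^{2/7}\rceil,\qquad K_0=M/T^{7/2}\le\eta^9 .$$
Run Algorithm 1 with $g=f(x+r\,\cdot)/\Delta$, $\Phi=\frac12\|\cdot\|^2$ and $Z=((\mathcal X-x)/r)\cap\mathcal B(0,1)$. Since $\|x-x^*\|\le r$, Lemma 4.1 applies with $u=(x^*-x)/r$. The point $x+rx_N$ therefore has gap at most $3\Delta/Q\le\Delta/2$.

It remains to solve the subproblems. Substitute $w=x+rc_k(z)$, and let $Y_k\subseteq\mathcal X$ and $y_k$ be the images of $Z$ and $z_k$. Then
$$\psi_k(z)=\frac{A_{k+1}}\Delta\Big(f(w)+\frac\lambda2\|w-y_k\|^2\Big),\qquad\lambda=\frac{\Delta T^2}{A_{k+1}r^2}\ge\frac{\mu T^2}{4Q}.$$
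The expression in parentheses is a regularized objective of modulus $\nu=\mu+\lambda=O(\lambda)$. Its minimizer over $Y_k$ is within $s_krT^{-3/2}$ of $y_k$. Its residual is $\lambda r/T$ times the residual of $\psi_k$.

For $s=1,2,4,\dots$, make the following attempt. Starting from $y_k$ with radius $srT^{-3/2}$, apply Halve $j$ times, halving the radius each time. Abort the attempt if an application exceeds the number of calls allowed by Lemma 4.3. Otherwise test the residual of $\psi_k$. All queries lie in $Y_k$, whether or not the radius is valid.

For $s=s_k$, Lemma 4.3 shows that no application is aborted. The final residual of $\psi_k$ is at most
$$\frac T{\lambda r}\cdot\nu\,2^{-j}s_krT^{-3/2}=O(2^{-j}).$$
So with a suitable $j=O(\log T)=O(\Gamma)$, the test passes no later than $s=s_k$.

In attempt $s$, every application of Halve has $K\le L_2srT^{-3/2}/\lambda\le4QsK_0$. In particular, $\Gamma_K=O(\Gamma)$. Since $K_0^{1/3}\le\eta K_0^{2/9}$, the attempt costs $O(\Gamma^3s\,\eta(1+K_0^{2/9}))$ calls. Summing over attempts and using $\sum_ks_k=O(T)$ gives
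$$O\big(\Gamma^3\eta\,(T+(TM)^{2/9})\big)$$
calls in total. Finally, $T\le2+(M/\eta^9)^{2/7}$ and $M\ge1$, so
$$\eta\,(T+(TM)^{2/9})=O\big(\eta M^{2/9}+\eta^{3/7}M^{2/7}\big).\qquad∎$$
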